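# Quadratic Programming by Successive Overrelaxation on Fine Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckhardt applied Cryer's overrelaxation method to quadratic programs whose inequalities come from sampling a continuous side condition on a grid. The known estimates for the number of sweeps deteriorate as the grid is refined.

We keep the number of unknowns fixed and traverse the grid in its natural order. Let the side condition be analytic on an interval, satisfy Slater's condition, and be active at the solution in only finitely many points. Then the number of sweeps needed for a given accuracy stays bounded as the mesh width $h$ tends to zero. If the contacts are nondegenerate, the dual error after $r$ sweeps is $O(1/r+h^2)$. For piecewise analytic data, such as splines, both statements hold for sufficiently good starting vectors.

If the starting vectors tend to a measure without atoms and the first inequality of each interval has enough slack, the iterates have limits as $h\to0$ that do not depend on the relaxation factor. Examples show that the rate $1/r$ is exact, and that the restrictions on the contact set and on the starting vector cannot simply be omitted from the convergence theorem.

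## Contents

1. Introduction
2. Reduction to a problem for measures
3. The number of sweeps: Some known estimates
4. The method: A single sweep
5. Convergence independent of the grid
6. Rate of convergence
7. The relaxation factor
8. Examples

References

## 1. Introduction

This paper concerns the following problem. Minimize

$$\tfrac12|x-c|^2,\qquad x\in\mathbb R^d, \tag{1.1}$$

under the side condition

$$g(x,t):=a(t)^Tx-b(t)\le0\quad\text{for all }t\in T\subset\mathbb R. \tag{1.2}$$

Typical instances are the approximation of data by a positive or monotone spline, and the bending of a bar against an obstacle.

Eckhardt [7] imposes (1.2) at $n$ grid points and solves the resulting semidefinite complementarity problem by the successive overrelaxation (SOR) method of Cryer [5]. His bar example therefore has two separate discretization parameters, the dimension of the spline space and the number of inequalities. He points out that in such problems few inequalities are active and good approximations are often available.

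We ask what happens when only the second parameter grows. *Does a finer sampling of the same side condition cost more sweeps?*

One would expect so. Neighbouring inequalities are almost parallel. A sweep may then consist of $n$ steps of length $1/n$, which together improve the dual objective by only $O(1/n)$. Nevertheless, under the standing assumptions of § 2, the following holds.

1. If the solution has finitely many contact points, the number of sweeps for a given accuracy is bounded on all fine grids. For analytic data on an interval this holds from any bounded initial error. For piecewise analytic data it holds when that error is small enough (Theorem 5.1).
2. If the contacts are also nondegenerate, the dual error after $r$ sweeps is at most $C(1/r+h^2)$, with $C$ independent of the grid (Theorem 6.1).
3. For diffuse starting vectors, and with enough slack in the first inequality of each interval, the relaxation factor has no effect in the limit $h\to0$ (Theorem 7.1). If the assumptions of item 2 also hold, the initial density is bounded and some contact is interior, then the limiting error has exact order $1/r$ (Theorem 7.2).
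4. The number of sweeps can be unbounded if there is a contact interval. For piecewise analytic data and a poor start it can be unbounded even if the solution has no contact at all (§ 8).

## 2. Reduction to a Problem for Measures

We assume throughout:

* $T$ is a finite union of disjoint compact intervals, its *components*.
* The functions $a,b$ are continuous on $T$, and $|a(t)|=1$. The set $T$ is divided into finitely many compact intervals of positive length, its *pieces*, on each of which $a,b$ are analytic up to the endpoints.
* There is a point $x_S$ with $g(x_S,t)<0$ on $T$ (Slater's condition).

In particular $a$ and $b$ have a Lipschitz constant $L>0$ on $T$.

A general definite objective with linear equality constraints is brought to this form by the elimination in [7, § 2], a linear change of variables, and a scaling of the inequalities. The last two operations only rescale the SOR iterates. The scaling requires $a(t)\ne0$, so a clamped end of a bar must be left out of $T$.

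Let $x^*$ be the solution of (1.1–2). Define the slack and the contact set by

$$s(t)=-g(x^*,t)\ge0,\qquad Z=\{t\in T\mid s(t)=0\}.$$

By a measure we mean a finite nonnegative Borel measure on $T$. Convergence of measures is weak convergence. Put

$$x(\mu)=c-\int a\,d\mu,\qquad E(\mu)=\tfrac12|x(\mu)-x^*|^2+\int s\,d\mu. \tag{2.1}$$

By the Kuhn–Tucker theorem for semi-infinite programs [8], there is a measure $\mu^*$ on $Z$ with $x(\mu^*)=x^*$. Thus $E(\mu^*)=0$. Expanding the square shows that $E$ differs by a constant from the dual objective $\frac12|x(\mu)|^2+\int b\,d\mu$, which is to be minimized. We therefore call $E$ the *error*.

Since $g(x,t)=a(t)^T(x-x^*)-s(t)$, we have

$$E(\mu)\le|x(\mu)-x^*|^2+\int s\,d\mu=\int g(x(\mu),t)\,d(\mu^*-\mu). \tag{2.2}$$

We fix a level $E_0>0$ and consider measures with $E(\mu)\le E_0$. Their total mass is bounded by a constant $R$. This follows from Slater's condition and the identity

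$$-\int g(x_S,t)\,d\mu=\int s\,d\mu+(x^*-x_S)^T(c-x(\mu)).$$

As $E$ is convex and weakly continuous, the set

$$Q=\{x(\mu)\mid E(\mu)\le E_0\} \tag{2.3}$$

is convex and compact.

A *grid* is a set $t_1<\dots<t_n$ in $T$ containing the endpoints of all components. Its width $h$ is the largest distance between neighbours in the same component. No uniformity of the grid is required. We write $a_i=a(t_i)$ and identify a vector $u\ge0$ with the measure having mass $u_i$ at $t_i$. The error $E(u)$ then includes both the iteration error and the discretization error.

## 3. The Number of Sweeps: Some Known Estimates

On a fixed grid the method is that of Hildreth [9] with a relaxation factor. The multipliers converge by a theorem of Luo and Tseng [12]. Linear convergence of the primal iterates was proved by Iusem and De Pierro [10]; see also Deutsch and Hundal [6]. The constants in such results depend on the conditioning of subsystems of the inequalities, which degenerates as $h\to0$.

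The $O(1/r)$ estimates for cyclic coordinate descent [2, 15] avoid this conditioning, but they grow with the norm of $M=(a_i^Ta_k)$. Here $\|M\|\ge n/d$, because $M$ has trace $n$ and rank at most $d$. Sun and Ye [16] showed that a polynomial loss in $n$ does occur for the cyclic order.

Other methods are known to behave better. For randomly chosen coordinates, the estimate of Lu and Xiao [11] gives an expected iteration error $O(1/r)$ after $rn$ steps, uniformly in the grid. Grid-independent rates are also known for conditional gradient methods [3] and for gradient methods on measures [4]. Mesh independence is classical for Newton's method [1], while it can fail for active set strategies [14].

We know of no corresponding result for cyclic SOR. The usual proofs bound the error by the progress made in one sweep. We shall instead compare many sweeps and use the order of the grid points.

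Two ideas are borrowed. The compactness argument of § 5 follows the pattern of LaSalle's invariance principle. The limit in § 7 is a sweeping process in the sense of Moreau [13], driven by the preceding multiplier, and Lemma 7.1 adapts the usual monotonicity proof of uniqueness for such processes.

## 4. The Method: A Single Sweep

Let $0<\omega<2$. One sweep transforms $u\ge0$ into $u'\ge0$ as follows.

0. Put $x_0=x(u)$.
1. For $i=1,\dots,n$, in this order, put

$$g_i=g(x_{i-1},t_i),\quad \Delta_i=\max\{\omega g_i,-u_i\},\quad u_i'=u_i+\Delta_i,\quad x_i=x_{i-1}-\Delta_ia_i. \tag{4.1}$$

This is iteration (4.5–6) of [7]. Sweep number $r$ leads from $u^r$ to $u^{r+1}$, and we assume $E(u^0)\le E_0$.

The letter $C$ denotes constants that may depend on the problem, on $\omega$ and on $E_0$. They never depend on the grid, the starting vector or $r$. We write $\gamma^+=\max\{\gamma,0\}$.

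The progress of a sweep is measured by the number $\varepsilon\ge0$ defined by

$$\varepsilon^2=\frac4\omega\sum_i\Delta_ig_i .$$

Its value in sweep $r$ is denoted by $\varepsilon_r$.

**Lemma 4.1:** No step increases $E$, so all $x_i$ lie in $Q$. Moreover,

$$\varepsilon^2\le C\,(E(u)-E(u')), \tag{4.2}$$

$$|\Delta_i|\le\varepsilon,\qquad g_i\le\varepsilon,\qquad |g_i|\le\varepsilon\ \text{ if }u_i'>0, \tag{4.3}$$

$$\sum_i(u_i+u_i')|g_i|\le2R\varepsilon+\varepsilon^2. \tag{4.4}$$

**Proof:** The number $\Delta_i$ lies between $0$ and $\omega g_i$, so $\Delta_i^2\le\omega\Delta_ig_i$. Step $i$ lowers $E$ by

$$\Delta_ig_i-\tfrac12\Delta_i^2\ge(1-\omega/2)\Delta_ig_i\ge0.$$

This gives (4.2) and $|\Delta_i|\le\varepsilon$. If $u_i'>0$, in particular if $g_i>0$, then $\Delta_ig_i=\omega g_i^2$. This gives the rest of (4.3). If $u_i'=0$, then $u_i|g_i|=\Delta_ig_i$, and (4.4) follows. ∎

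Consider a block of consecutive indices $p<i\le q$, and put

$$S_p=0,\qquad S_i=\Delta_{p+1}+\dots+\Delta_i,\qquad \sigma=\max_i|S_i|.$$

Suppose that its grid points and a further point $t\in T$ lie in an interval of length $\ell$. Summation by parts gives

$$|x_i-x_p+S_i\,a(t)|\le2L\ell\sigma. \tag{4.5}$$

Applying this to $x_{i-1}$ with $t=t_i$, we obtain

$$|g_i-g(x_p,t_i)+S_{i-1}|\le2L\ell\sigma. \tag{4.6}$$

Thus on a short block the method is nearly a scalar recursion. The next lemma describes that recursion.

**Lemma 4.2:** Let numbers $\gamma_i$ and $\eta$ satisfy

$$|g_i-\gamma_i+S_{i-1}|+\varepsilon\le\eta\qquad(p<i\le q).$$

(a) If $\gamma_k<-3\eta$ for $p<k\le i$, then $u_k'=0$ for these $k$, and $S_i\ge-\eta$.

(b) If $\gamma_i$ is nondecreasing up to an index $m$ and nonincreasing from $m$ on, then

$$|S_i-\gamma_i^+|\le5\eta\qquad(p<i\le m), \tag{4.7}$$

$$\gamma_i^+-|S_q|-5\eta\le S_i\le\gamma_m^++\eta\qquad(p<i\le q). \tag{4.8}$$

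**Proof:** (a) We use induction on $k$. If $S_{k-1}\ge-\eta$, then $g_k<-\eta\le-\varepsilon$. Hence $u_k'=0$ and $\Delta_k\le0$. The same holds for the earlier indices of the block, so

$$\eta|S_k|\le\sum_{p<l\le k}\Delta_lg_l\le\varepsilon^2\le\eta^2.$$

Thus $S_k\ge-\eta$. (If $\eta=0$, all increments vanish.)

(b) By (4.3),

$$S_i\ge\gamma_i-2\eta. \tag{4.9}$$

If $\Delta_i>0$, then $g_i>0$ and therefore $S_i\le\gamma_i+\eta$. Consequently

$$S_i\le\max\Big\{S_k,\ \max_{k<l\le i}\gamma_l+\eta\Big\}\qquad(p\le k<i). \tag{4.10}$$

Taking $k=p$ gives the upper bounds in (4.7) and (4.8).

For $i\le m$, the lower bound in (4.7) follows from (4.9) if $\gamma_i\ge-3\eta$, and from (a) otherwise. For $i\ge m$, (4.10) and (4.9) give

$$S_q\le\max\{S_i,\gamma_i+\eta\}\le S_i+3\eta.$$

This proves the lower bound in (4.8) when $\gamma_i<0$. When $\gamma_i\ge0$, use (4.9). ∎

**Lemma 4.3:** For every block,

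$$|S_q|+|x_q-x_p|\le C\,(t_q-t_{p+1}+\varepsilon).$$

**Proof:** Let $\ell=t_q-t_{p+1}$. By (4.6), Lemma 4.2 applies with the constant sequence $\gamma_i=g_{p+1}\le\varepsilon$, with $m=q$, and with $\eta=\varepsilon+C\ell+2L\ell\sigma$. It gives $\sigma\le6\eta$.

If $24L\ell\le1$, it follows that $\sigma\le C(\ell+\varepsilon)$, and (4.5) completes the proof. Any other block splits into a bounded number of such blocks. ∎

## 5. Convergence Independent of the Grid

**Definition 5.1:** The level $E_0$ is *admissible* if there is no $x\in Q$ for which $g(x,\cdot)$ vanishes on a whole piece.

By analyticity, $g(x,\cdot)$ then has finitely many zeros for each $x\in Q$.

**Lemma 5.1:** Let $Z$ be finite. Then every sufficiently small level is admissible. Every level is admissible in each of the following cases:

1. $T$ consists of one piece.
2. On no piece is $b$ a linear combination of the components of $a$.

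**Proof:** The points $x$ for which $g(x,\cdot)$ vanishes on some piece form a closed set not containing $x^*$. Since $|x-x^*|^2\le2E_0$ on $Q$, small levels are admissible. In case 2 this closed set is empty. In case 1, $g(x(\mu),\cdot)\equiv0$ would imply $x(\mu)=x^*$ by (2.2), and hence $Z=T$. ∎

**Theorem 5.1:** Let $E_0$ be admissible and $0<\omega<2$. For every $\delta>0$ there are $r_0$ and $h_0>0$ such that

$$E(u^r)\le\delta\qquad(r\ge r_0)$$

on every grid with $h\le h_0$ and for every start with $E(u^0)\le E_0$.

**Proof:** Suppose not. Then for each $\nu$ there is a run on a grid of width at most $1/\nu$ whose error still exceeds $\delta$ after $\nu(2\nu+1)$ sweeps. By (4.2), it contains $2\nu+1$ consecutive sweeps with $\sum\varepsilon_r^2\le C/\nu$. Renumber these sweeps $r=-\nu,\dots,\nu$.

*1. Passage to the limit.* For real $t$, consider the point reached in sweep $r$ after all steps with $t_i\le t$, and also the sum of the increments of these steps. Lemma 4.3 allows us to apply the Arzelà–Ascoli argument to these two step functions of $t$. Along a diagonal subsequence they converge uniformly to Lipschitz functions for every $r\in\mathbb Z$, and $u^r$ converges to a measure $\mu_r$ with $E(\mu_r)\ge\delta$.

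The limit of the sums is the distribution function of $\mu_{r+1}-\mu_r$. This difference is therefore absolutely continuous. The limit of the points is

$$X_r(t)=x(\mu_r)-\int_{(-\infty,t]}a\,d(\mu_{r+1}-\mu_r)\in Q. \tag{5.1}$$

Put $G_r(t)=g(X_r(t),t)$. From (4.3) and (4.4),

$$G_r\le0\ \text{ on }T,\qquad\int|G_r|\,d(\mu_r+\mu_{r+1})=0. \tag{5.2}$$

Let $\rho_r$ be the density of the absolutely continuous part of $\mu_r$. For almost every $t\in T$ and all $r$,

$$X_r'(t)=-(\rho_{r+1}(t)-\rho_r(t))\,a(t), \tag{5.3}$$

$$\rho_r(t)>0\ \Longrightarrow\ G_{r-1}(t)=G_r(t)=0. \tag{5.4}$$

We show that all $\rho_r$ vanish almost everywhere.

*2. Mass cannot stay for a finite time.* For integers $p,q$ with $q\ge p+2$, let

$$A=\{t\mid\rho_p(t)=\rho_q(t)=0,\ \ \rho_r(t)>0\text{ for }p<r<q\}.$$

Suppose that $A$ meets some piece in a set of positive measure, and restrict attention to that piece. Let $Y$ be the mean of $X_p,\dots,X_{q-1}$. By (5.3) and (5.4),

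$$Y'(t)=0,\qquad g(Y(t),t)=0\qquad\text{almost everywhere on }A.$$

The functions $F_m=(a^{(m)})^TY-b^{(m)}$, $m\ge0$, are Lipschitz on the piece, and $F_m'=F_{m+1}$ almost everywhere on $A$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. By induction, all $F_m$ vanish almost everywhere on $A$.

At a common zero $t$ of the $F_m$, the analytic function $g(Y(t),\cdot)$ has a zero of infinite order. It therefore vanishes on the piece. Since $Y(t)\in Q$, this contradicts admissibility. Hence every such $A$ is a null set.

*3. Mass can stay forever only at finitely many points.* Summing (5.1) gives

$$\Big|\frac1K\sum_{r=0}^{K-1}\big(X_r(t)-x(\mu_r)\big)\Big|\le\frac{2R}K.$$

Let $\bar x\in Q$ be an accumulation point of the means $\frac1K\sum_{r=0}^{K-1}x(\mu_r)$. If $G_r(t)=0$ for all large $r$, then $g(\bar x,t)=0$. By admissibility there are only finitely many such $t$. The same argument applies as $r\to-\infty$.

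*4. Conclusion.* For fixed $t$, a maximal run of consecutive indices with $\rho_r(t)>0$ is either finite or contains a half-line. Steps 2 and 3, with (5.4), exclude both possibilities for almost every $t$. Thus all $\rho_r$ vanish, and $\mu_1=\mu_0$.

Now $X_0$ is the constant $x(\mu_0)$. By (5.2), the right side of (2.2) is nonpositive for $\mu=\mu_0$. This contradicts $E(\mu_0)\ge\delta$. ∎

## 6. Rate of Convergence

For a rate we use the customary regularity conditions of semi-infinite programming.

**Definition 6.1:** The problem is *nondegenerate* if $Z=\{\tau_1<\dots<\tau_N\}$ with $N\ge1$, and:

1. The vectors $a(\tau_j)$ are linearly independent.
2. The measure $\mu^*$ has positive mass at every $\tau_j$.
3. Each $\tau_j$ is either an interior point of $T$, with $a,b$ of class $C^2$ near $\tau_j$ and $s''(\tau_j)>0$, or an endpoint of a component, with $s'(\tau_j)\ne0$.

In this case $\mu^*$ is the only measure with zero error. By compactness,

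$$E(\mu)\to0\quad\text{implies}\quad\mu\to\mu^*. \tag{6.1}$$

**Lemma 6.1:** Let the problem be nondegenerate. There are positive constants $\delta_0,P,B$, independent of the grid, with the following property. If $P^2h^2\le\delta\le\delta_0$ and $E(u^0)\le\delta$, then

$$E(u^r)\le\delta/2\qquad(r\ge B/\delta).$$

**Proof:** We shall choose a large integer $P$, then a small radius $\ell$, and then $\delta_0$. The constants $C$ in this proof are independent of all three, and of $\delta$.

*1. Windows.* Let $W_j=\{t\in T\mid|t-\tau_j|\le\ell\}$. For small $\ell$ these are disjoint intervals. Every point $x$ of the run satisfies $|x-x^*|\le\sqrt{2\delta}$, and $\varepsilon_r\le C\sqrt\delta$. If $\delta_0$ is small enough, depending on $\ell$, we therefore have:

* On an interior window, $C^{-1}\le-\partial_t^2g(x,t)\le C$. On an endpoint window, $g(x,\cdot)$ is monotone with its maximum at $\tau_j$.
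* Every $u^r$ has positive mass in every window, by (6.1).
* Outside the windows, $g_i<-\varepsilon_r$. By (4.3), $u^r$ vanishes there for $r\ge1$.

From now on $r\ge1$. Regard the grid points of each window as a block. In sweep $r$, let $y_j^r$ be the point at which the method enters $W_j$. Let $S_i^r$ be the partial sums within the windows, and let $z_j^r$ be the total change of mass in $W_j$. Put

$$\sigma_r=\max_i|S_i^r|,\qquad \eta_r=\varepsilon_r+4L\ell\sigma_r,\qquad V_r=\sum_j\max_{t\in W_j}g(y_j^r,t)^+,$$

where the first maximum extends over all windows.

By (4.6), both parts of Lemma 4.2 apply in $W_j$ with $\eta=\eta_r$ and $\gamma_i=g(y_j^r,t_i)$. In particular,

$$\sigma_r\le V_r+|z^r|+5\eta_r. \tag{6.2}$$

By (4.5), passage through $W_j$ changes $x$ by $-z_j^ra(\tau_j)$, up to an error of at most $\eta_r$. Also, any two points of sweep $r$ are within $C\sigma_r$ of each other.

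It follows that $g(x(u^{r+1}),\tau_j)\le V_r+C\sigma_r$. By (4.3), $g(x(u^{r+1}),t_i)\ge-\varepsilon_r-C\sigma_r$ wherever $u_i^{r+1}>0$. Thus (2.2) gives

$$E(u^{r+1})\le C\,(V_r+\sigma_r+\varepsilon_r). \tag{6.3}$$

*2. The entry level can hardly fall.* Put

$$\theta_j^r=a(\tau_j)^T(y_j^r-y_j^{r+1}).$$

We claim the one-sided estimate

$$\theta_j^r\le C\,(\eta_r+\eta_{r+1}). \tag{6.4}$$

The reason is that a fall would force the next sweep to remove freshly deposited mass from inequalities that now have slack, which would lower the error too much.

Fix $j,r$, and write $\theta=\theta_j^r$, $\gamma_i=g(y_j^r,t_i)$ and $\gamma_i'=g(y_j^{r+1},t_i)$. Since $|y_j^r-y_j^{r+1}|\le C(\sigma_r+\sigma_{r+1})$, there is a number $H=C(\eta_r+\eta_{r+1})$ with $H\ge\eta_r,\eta_{r+1}$ and

$$|\gamma_i'-\gamma_i+\theta|\le H\qquad(t_i\in W_j).$$

Suppose that $\theta>11H$. Sweep $r+1$ does not empty the window, so Lemma 4.2(a) gives $\max\gamma_i'\ge-3H$. Hence $\gamma_m=\max\gamma_i>7H$, and $S_m^r>2H$ by (4.7).

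Let $i\le m$ be the first index of the window with $S_i^r>H$. Then $S_i^r\le2H$ by (4.3), and $\gamma_i\le7H$ by (4.7). For all indices $k\le i$ of the window, monotonicity gives $\gamma_k\le7H$, and therefore

$$\gamma_k'\le8H-\theta<-3\eta_{r+1}.$$

By Lemma 4.2(a), sweep $r+1$ removes all mass at these indices, and this mass is at most $\eta_{r+1}\le H$. But sweep $r$ left at least $S_i^r>H$ there. This contradiction proves (6.4).

*3. The window masses vary little.* Consider the sweeps $1\le r\le K$, and put

$$\Lambda=1+\sum_{r=1}^K\eta_r.$$

All sums over $r$ below have this range. The sum $\sum_r\theta_j^r$ telescopes and is bounded. The numbers $\eta_{K+1}$ and $|z^{K+1}|$ are bounded too. Since $|\theta|=2\theta^+-\theta$, (6.4) gives

$$\sum_r|\theta^r|\le C\Lambda.$$

Write the Gram matrix of the $a(\tau_j)$ as $A_L+I+A_L^T$, with $A_L$ strictly lower triangular. Between $y_j^r$ and $y_j^{r+1}$ the method passes windows $j,\dots,N$ in sweep $r$ and windows $1,\dots,j-1$ in sweep $r+1$. Hence

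$$\big|(I+A_L^T)z^r+A_Lz^{r+1}-\theta^r\big|\le C(\eta_r+\eta_{r+1}).$$

Read backwards in $r$, this is a perturbed Gauss–Seidel iteration for a positive definite matrix. The matrix $(I+A_L^T)^{-1}A_L$ therefore has spectral radius less than one [17]. In a suitable norm, with a fixed $\lambda<1$,

$$\|z^r\|\le\lambda\|z^{r+1}\|+C(|\theta^r|+\eta_r+\eta_{r+1}).$$

Summation yields

$$\sum_r|z^r|\le C\Lambda. \tag{6.5}$$

*4. The violations are small on average.* Fix a grid point $t_i\in W_j$. The sum $\sum_rS_i^r$ is the total change of mass in the part of $W_j$ up to $t_i$, so it is at most $R$. By (4.8) and (6.5),

$$\sum_rg(y_j^r,t_i)^+\le C\Lambda. \tag{6.6}$$

In an endpoint window, the maximum of $g(y_j^r,\cdot)$ is taken at the grid point $\tau_j$. So (6.6) bounds the contribution of that window to $\sum_rV_r$.

In an interior window, $|\partial_tg(y_j^r,\tau_j)|\le C\sqrt\delta$. For small $\delta_0$, the maximum is therefore taken at a stationary point in a fixed interval $|t-\tau_j|\le C\sqrt\delta$. Since $h\le\sqrt\delta/P$, we can choose at most $P$ grid points in $W_j$, independently of $r$, such that every point of this interval is within $C\sqrt\delta/P$ of one of them. The maximum exceeds the largest value at these points by at most $C\delta/P^2$. Adding (6.6) over the chosen points gives

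$$\sum_rV_r\le CP\Lambda+CK\delta/P^2. \tag{6.7}$$

*5. Choice of the constants.* Let $U=\sum_r(V_r+\sigma_r+\varepsilon_r)$. By (4.2) and the Cauchy–Schwarz inequality,

$$\Lambda\le1+C\sqrt{K\delta}+4L\ell U.$$

We combine this with (6.2), (6.5) and (6.7), and use (6.3) with the monotonicity of $E$. This gives a constant $C_1$, independent of $P,\ell,\delta,K$, such that

$$U\le C_1P\big(1+\sqrt{K\delta}+\ell U\big)+C_1K\delta/P^2,\qquad K\,E(u^{K+1})\le C_1U.$$

Choose $P$ with $P^2\ge8C_1^2$, then $\ell$ with $2C_1P\ell\le1$, and then $\delta_0$ as required above. We obtain

$$K\,E(u^{K+1})\le2C_1^2P\big(1+\sqrt{K\delta}\big)+K\delta/4.$$

The right side is at most $K\delta/2$ once $K\delta$ exceeds a fixed constant. ∎

**Theorem 6.1:** Let the problem be nondegenerate, let $E_0$ be admissible, and let $0<\omega<2$. There is a constant $C$ such that, on every grid and for every start with $E(u^0)\le E_0$,

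$$E(u^r)\le C\Big(\frac1r+h^2\Big),\qquad |x(u^r)-x^*|\le C\Big(\frac1{\sqrt r}+h\Big)\qquad(r\ge1). \tag{6.8}$$

**Proof:** Apply Theorem 5.1 with $\delta=\delta_0$. For $h>h_0$, the first estimate follows from $E(u^r)\le E_0$.

For $h\le h_0$, apply Lemma 6.1 from sweep $r_0$ on, with $\delta=\delta_0,\delta_0/2,\dots$, for as long as $\delta\ge P^2h^2$. For every $k\ge0$ this gives

$$E(u^r)\le\max\{2^{-k}\delta_0,\ P^2h^2\}\qquad\text{if }r\ge r_0+2^kB/\delta_0.$$

The first estimate follows, and the second is a consequence of (2.1). ∎

**Corollary 6.1:** For a nondegenerate problem with analytic data on one interval, (6.8) holds on all grids with the start $u^0=0$.

This follows from Lemma 5.1.

The term $h^2$ in (6.8) is the discretization error. A grid measure of small error has mass bounded below near each interior contact point. Its error is therefore at least a fixed multiple of the squared distance from that point to the grid.

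## 7. The Relaxation Factor

Eckhardt leaves the best choice of $\omega$ open and recommends $1.8$. We now determine its influence on a fixed number of sweeps as $h\to0$.

**Definition 7.1:** Let $\mu,\mu'$ be measures without atoms, and put

$$X(t)=x(\mu)-\int_{(-\infty,t]}a\,d(\mu'-\mu),\qquad G(t)=g(X(t),t).$$

We call $\mu\mapsto\mu'$ a *continuous sweep* if $G\le0$ on $T$ and $\int G\,d\mu'=0$.

This definition does not involve $\omega$.

**Lemma 7.1:** Let $\mu\mapsto\mu'$ be a continuous sweep. On a sequence of grids with $h\to0$, let $u\to\mu$. Perform one sweep (4.1) with a factor $\omega\in[\omega_0,2)$, where $\omega_0>0$ is fixed and $\omega$ may depend on the grid. Then

$$u'\to\mu',\qquad \max_i|x_i-X(t_i)|\to0.$$

**Proof:** The errors $E(u)$ are bounded, so the masses of $u'$ are bounded. With $t_0=-\infty$, put

$$w_i=\mu'((t_{i-1},t_i]),\qquad d_i=\sum_{k\le i}(w_k-u_k')a_k.$$

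All terms $o(1)$ below are uniform in $i$. Since $\mu,\mu'$ have no atoms, $u_i=o(1)$ and $w_i=o(1)$. For the same reason, the partial sums of $u_ka_k$ and $w_ka_k$ converge uniformly to the corresponding integrals. Hence

$$x_i-X(t_i)=d_i+o(1),\qquad a_i^Td_{i-1}=g_i-G(t_i)+o(1).$$

By (4.1), $\omega g_i\le u_i'$ and $\omega g_iu_i'=(u_i'-u_i)u_i'$. Using also $G\le0$, we find

$$\begin{aligned}|d_i|^2-|d_{i-1}|^2&=2(w_i-u_i')\,a_i^Td_{i-1}+(w_i-u_i')^2\\ &\le\Big(1-\frac2\omega\Big)(u_i')^2+\frac2\omega u_i'(w_i+u_i)+w_i^2+2w_i|G(t_i)|+o(1)(w_i+u_i').\end{aligned}$$

The first term on the right is nonpositive. The sum over $i$ of the absolute values of the other terms tends to zero, because the masses are bounded and $\sum w_i|G(t_i)|\to\int|G|\,d\mu'=0$.

Thus $\max|d_i|\to0$, which proves the second assertion. It also shows that the vector measures $a\,u'$ converge to $a\,\mu'$. Since $|a|=1$, this gives $u'\to\mu'$. ∎

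In particular, a continuous sweep from a given measure is unique.

**Theorem 7.1:** Suppose that the inequalities at the left endpoints of the components hold throughout $Q$. This is so, for example, if $s\ge\sqrt{2E_0}$ at those points. On grids with $h\to0$, let $E(u^0)\le E_0$ and $u^0\to\mu_0$, where $\mu_0$ has no atoms.

Then there is a unique sequence of continuous sweeps $\mu_0\mapsto\mu_1\mapsto\cdots$. For every fixed $r$ we have $u^r\to\mu_r$, however the factors $\omega\in[\omega_0,2)$ are chosen on the grids.

**Proof:** By Lemma 7.1 and induction, it suffices to construct one continuous sweep from $\mu=\lim u$, where $\mu$ has no atoms and $E(u)\le E_0$.

Perform (4.1) with $\omega=1$. Then $g(x_i,t_i)\le0$, with equality if $u_i'>0$. Within a component it follows that $g_i\le C(t_i-t_{i-1})$. At a left endpoint, $g_i\le0$ by assumption.

Since $u_i'\le u_i+g_i^+$, any accumulation point $\mu'$ of $u'$ satisfies

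$$\mu'\le\mu+C\,dt. \tag{7.1}$$

So $\mu'$ has no atoms, and $x_i-X(t_i)\to0$ uniformly along the subsequence. Both conditions of Definition 7.1 follow in the limit. ∎

**Theorem 7.2:** Assume the hypotheses of Theorems 6.1 and 7.1. Let some contact point be interior to $T$, and let $\mu_0$ have a bounded density, which may be zero. Then there are positive constants $c_1,c_2$, independent of the relaxation factors, such that

$$\frac{c_1}r\le\lim_{h\to0}E(u^r)\le\frac{c_2}r\qquad(r\ge1).$$

**Proof:** The limit is $E(\mu_r)$. The upper bound is Theorem 6.1 with $\omega=1$.

By (7.1), each $\mu_r$ has a bounded density $\rho_r$. The path $X_r$ of the sweep $\mu_r\mapsto\mu_{r+1}$ is therefore Lipschitz. At almost every $t$ with $\rho_{r+1}(t)>0$, the function $g(X_r(t),t)$ and its derivative vanish. At such a point,

$$\rho_{r+1}(t)-\rho_r(t)=a'(t)^T(X_r(t)-x^*)-s'(t).$$

By Lemmas 4.1 and 7.1, $|X_r(t)-x^*|^2\le2E(\mu_r)\le C/(r+1)$. Near an interior contact point $\tau$, summation over the sweeps gives

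$$\rho_r(t)\le C\big(\sqrt r+r|t-\tau|\big)\qquad(r\ge1).$$

Let $m=\mu^*(\{\tau\})$. For a sufficiently small fixed $\kappa>0$, the interval $|t-\tau|\le\kappa/\sqrt r$ thus has $\mu_r$-mass at most $m/4$.

Take a fixed neighbourhood of $\tau$ on which $s(t)\ge(t-\tau)^2/C$. By (6.1), it has mass at least $m/2$ for large $r$. Hence

$$E(\mu_r)\ge\int s\,d\mu_r\ge\frac{m\kappa^2}{4Cr}.$$

For the finitely many remaining $r$ we have $E(\mu_r)>0$, because $\mu_r\ne\mu^*$. ∎

Under these hypotheses, accuracy $\delta$ requires a number of sweeps of exact order $1/\delta$ on all sufficiently fine grids. Letting $\omega$ tend to $2$ as $h\to0$ does not change this.

The order of the limits matters. Theorem 7.1 fixes $r$ and refines the grid. It says nothing about the final linear convergence on a fixed grid. It therefore does not conflict with the gains from $\omega=1.8$ in Table I of [7], which were observed in long runs with at most 100 inequalities.

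## 8. Examples

**Example 8.1 (the rate $1/r$).** Minimize $\frac12(x-1)^2$ subject to $x\le t^2$ for $-1\le t\le1$. Here $x^*=0$, and $\mu^*$ is the unit mass at $0$. With $u^0=0$ and $E_0=\frac12$, all the preceding theorems apply. For $r\ge1$,

$$d\mu_r=2r|t|\,dt\quad\text{on }[-r^{-1/2},0],$$

and $\mu_r$ vanishes elsewhere.

Indeed, the first sweep follows $X=t^2$ from $t=-1$ to $t=0$. The sweep from $\mu_r$ starts at $X=0$ and removes mass along $X=1-rt^2$ until $t=-(r+1)^{-1/2}$. It then follows $X=t^2$ to $t=0$. Consequently, for every $\omega$,

$$\lim_{h\to0}E(u^r)=\frac1{2r}.$$

**Example 8.2 (a contact interval).** Let $T=[0,2\pi]$, $b=0$, $c=(0,0,\pi)^T$ and

$$a(t)=\big(\tfrac{\sqrt3}2\cos t,\ \tfrac{\sqrt3}2\sin t,\ \tfrac12\big)^T.$$

The data are analytic, and $(0,0,-1)^T$ is a Slater point. Since $c=\int a\,dt$, we have $x^*=0$ and $Z=T$. Put

$$Y(t)=\cos\tfrac t2\,(-\sin t,\ \cos t,\ 0)^T+\sin\tfrac t2\,\big(\tfrac12\cos t,\ \tfrac12\sin t,\ -\tfrac{\sqrt3}2\big)^T.$$

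This is parallel transport along a circle of latitude. Direct computation gives

$$|Y|=1,\qquad a^TY=0,\qquad Y'=-\tfrac{\sqrt3}2\cos\tfrac t2\;a,\qquad Y(2\pi)=-Y(0).$$

For $0<\beta\le1$, let

$$d\mu_r=\Big(1-(-1)^r\beta\,\tfrac{\sqrt3}4\cos\tfrac t2\Big)dt.$$

Then $x(\mu_r)=(-1)^r\beta Y(0)$, and $\mu_r\mapsto\mu_{r+1}$ is a continuous sweep with path $(-1)^r\beta Y$.

If $u^0\to\mu_0$, Lemma 7.1 gives $E(u^r)\to\beta^2/2$ for every $r$ and every $\omega$. The conclusion of Theorem 5.1 thus fails at every level $E_0>0$.

**Example 8.3 (a poor start).** We show that for piecewise analytic data, finiteness of $Z$ does not suffice at all levels.

Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Let $T$ have eight components, numbered $j=0,\dots,7$ from left to right. Each is a translate of the interval $|\psi|\le\arctan\frac12$. On component $j$ put

$$a=-\mathrm i^{\,j+1}e^{-\mathrm i\psi},\qquad b=\tfrac12\cos\psi.$$

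Take $c=0$. Then $x^*=0$ is strictly feasible, and $Z$ is empty.

Call a component *full* if it carries the constant density $\varrho=\sqrt5/2$, and *empty* if it carries no mass. The following three passages through component $j$ satisfy the conditions of Definition 7.1.

| Type | Effect | Path $X/\mathrm i^{\,j}$ | Entry point | Exit point |
|---|---|---|---|---|
| 0 | empty to full | $-\mathrm i/2-\varrho e^{-\mathrm i\psi}$ | $\mathrm i^{\,j}(-1-\mathrm i)$ | $\mathrm i^{\,j+1}\cdot\mathrm i$ |
| 1 | stays empty | $\mathrm i$ | $\mathrm i^{\,j}\cdot\mathrm i$ | $\mathrm i^{\,j+1}\cdot1$ |
| 2 | full to empty | $-\mathrm i/2+\varrho e^{-\mathrm i\psi}$ | $\mathrm i^{\,j}\cdot1$ | $\mathrm i^{\,j+1}(-1-\mathrm i)$ |

In types 0 and 2 we have $G=0$, with $X'=-\varrho a$ and $X'=\varrho a$ respectively. In type 1 we have $G=-\frac32\cos\psi<0$.

In $\mu_0$, let components 2 and 5 be full and the others empty. A full component $j$ contributes $\mathrm i^{\,j+1}$ to $x(\mu)$ and $\frac12$ to $\int s\,d\mu$. Thus $x(\mu_0)=-1-\mathrm i$ and $E(\mu_0)=2$.

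Let passage number $\nu=0,1,2,\dots$ go through component $\nu\bmod8$ and have type $\nu\bmod3$. By the table, each exit point is the next entry point. Each component sees the types in the cyclic order $0,2,1$, so it is full exactly when a passage of type 2 arrives.

We obtain a sequence of continuous sweeps with $\mu_{r+3}=\mu_r$. If $u^0\to\mu_0$, then $E(u^{3r})\to2$ for every $r$ and every $\omega$. The conclusion of Theorem 5.1 therefore fails for $E_0>2$, although it holds for small $E_0$ by Lemma 5.1.

## References

1. ALLGOWER, E. L., BÖHMER, K., POTRA, F. A., RHEINBOLDT, W. C. A mesh-independence principle for operator equations and their discretizations. SIAM J. Numer. Anal. 23, 160–169 (1986).

2. BECK, A., TETRUASHVILI, L. On the convergence of block coordinate descent type methods. SIAM J. Optim. 23, 2037–2060 (2013).

3. BREDIES, K., PIKKARAINEN, H. K. Inverse problems in spaces of measures. ESAIM Control Optim. Calc. Var. 19, 190–218 (2013).

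4. CHIZAT, L. Convergence rates of gradient methods for convex optimization in the space of measures. Open J. Math. Optim. 3 (2022).

5. CRYER, C. W. The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control 9, 385–392 (1971).

6. DEUTSCH, F., HUNDAL, H. The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. Numer. Funct. Anal. Optim. 15, 537–565 (1994).

7. ECKHARDT, U. Quadratic programming by successive overrelaxation. Report Jül-1064-MA, Kernforschungsanlage Jülich (1974).

8. HETTICH, R., KORTANEK, K. O. Semi-infinite programming: theory, methods, and applications. SIAM Review 35, 380–429 (1993).

9. HILDRETH, C. A quadratic programming procedure. Naval Res. Logist. Quart. 4, 79–85 (1957).

10. IUSEM, A. N., DE PIERRO, A. R. On the convergence properties of Hildreth's quadratic programming algorithm. Math. Programming 47, 37–51 (1990).

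11. LU, Z., XIAO, L. On the complexity analysis of randomized block-coordinate descent methods. Math. Programming 152, 615–642 (2015).

12. LUO, Z.-Q., TSENG, P. On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem. SIAM J. Control Optim. 29, 1037–1060 (1991).

13. MOREAU, J. J. Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations 26, 347–374 (1977).

14. PAPADOPOULOS, I. P. A., HINTERMÜLLER, M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

15. SUN, R., HONG, M. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. Advances in Neural Information Processing Systems 28 (2015).

16. SUN, R., YE, Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Programming 185, 487–520 (2021).

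17. VARGA, R. S. Matrix Iterative Analysis. Englewood Cliffs: Prentice-Hall 1962.
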